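# A SHORT PROOF OF THE ARROW–HURWICZ LOCAL SADDLE-POINT THEOREM, WITH A NOTE ON ITS SMOOTHNESS HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

**I.1.** Suppose that $\bar x$ maximizes $f(x)$ subject to $g(x)\ge 0$, $x\ge 0$. For concave functions satisfying a constraint qualification, Kuhn and Tucker [2] showed that $\bar x$ belongs to a saddle-point of the Lagrangian expression $f(x)+y'g(x)$. Without concavity this can fail, even locally. Arrow and Hurwicz [1] therefore introduced the modified expression

$$\phi_\eta(x,y)=f(x)+\sum_m y_m\left[1-\bigl(1-g_m(x)\bigr)^{1+\eta_m}\right].\tag{1}$$

Their main result, Theorem 3 of [1], concerns a *regular* maximum (see II.3.3) and large exponents $\eta_m$. It asserts that, for a suitable $\bar y$, the function $\phi_\eta(\cdot,\bar y)$ has negative second derivative in the critical directions at $\bar x$, and a strict local maximum there subject to $x\ge0$. Together with an easy inequality in $y$, this gives a local saddle-point.

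**I.2.** We prove both assertions by adding three elementary inequalities. We also obtain a rate of decrease, on a neighborhood that does not shrink as the exponents grow.

One hypothesis needs care. In [1], $f$ and $g$ are "differentiable," with continuous second derivatives in a certain group of variables. We prove the first assertion under exactly these assumptions. For the second we use a condition (S), which is automatic if "differentiable" means continuously differentiable. Some such condition is indispensable: the Appendix shows that the second assertion is false if only the existence of a differential is meant.

**I.3. Earlier proofs.** The proof in [1] changes coordinates, brings the Hessian to block-diagonal form, and estimates the norm of the inverse of one block. Two shorter methods have since become standard for results of this type.

**A.** One computes the Hessian of the modified expression, shows it to be definite by the lemma of Finsler [3] and Debreu [4], and applies Taylor's theorem. See Bertsekas [5] for the quadratic penalty of Arrow and Solow [6]. Related saddle-point theorems are given in [7], and for power transformations in [8] and [9].

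**B.** One assumes the conclusion false, normalizes a sequence of offending points, and extracts a limiting direction that violates the second-order condition. See Hestenes [10] and Dolgopolik [11].

The second-order hypothesis of [1] concerns the maximand after the constraints have been eliminated. Both methods must first convert it into a statement about the Hessian of the Lagrangian on a tangent cone. Method A also needs a version of the Finsler–Debreu lemma for cones.

**I.4. The present proof.** We compare each point with the point that has the same independent coordinates and satisfies the binding constraints. The hypothesis applies to the latter point as it stands, and the mean value theorem bounds the difference. There is no conversion of the hypothesis, no calculation of a Hessian, no lemma on pairs of quadratic forms, and no sequence of offending points. The assertion about second derivatives comes out as a corollary.

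The ingredients are classical; what we offer is their arrangement. The coordinates are those of [1]. Comparison with a nearby feasible point is the usual device of exact penalty theory (see Burke [12]), and the closest result of that kind known to us is Lemma 2.1 of Bai, Duchi and Mei [13], which carries quadratic growth from the feasible set to a penalized objective. Absorbing a cross term into two squares is standard (cf. Maurer and Zowe [14]). The sum of (9) and (10) below gives a local form of Rockafellar's stability of degree 2 [15]. For the quadratic penalty, a rate of decrease uniform in the penalty parameter is known [16, Theorem 7.4].

## II. The Modified Lagrangian Expression

**II.1.** The theorems are numbered as in [1]. The first two are immediate, and the third is the main result. No result of [1] is used.

### II.2. Notation

A prime denotes transposition, subscripts $x,u,v,s,w$ denote derivatives, and $|\cdot|$ is the Euclidean norm. Any subvector may be empty, in which case its norm is zero.

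**(N.1)** Sets of indices $\mathcal N'$ and $\mathcal M'$ are fixed.

- $x\ge0$ means $x_n\ge0$ for $n\in\mathcal N'$.
- $g\ge0$ means $g_m\ge0$ for $m\in\mathcal M'$ and $g_m=0$ for the other $m$.
- $y\ge0$ means $y_m\ge0$ for $m\in\mathcal M'$.

The functions $f$ and $g$ are differentiable near the constrained maximum $\bar x$. Subtracting a constant, we take $f(\bar x)=0$.

**(N.2)** A *multiplier* is a vector $\lambda\ge0$ that satisfies the Kuhn–Tucker conditions. That is, $\lambda_m g_m(\bar x)=0$ for all $m$, and the function
$$L=f+\lambda'g$$
has $\partial L/\partial x_n\le0$ at $\bar x$, with equality unless $n\in\mathcal N'$ and $\bar x_n=0$. As in [1], an equality constraint with $\lambda_m<0$ is replaced by its negative before (1) is formed. We put $\mathcal M^*=\{m:\lambda_m\ne0\}$ and write $g^*,\lambda^*$ for the corresponding subvectors. Thus $g^*(\bar x)=0$.

**(N.3)** Given $\lambda$, the components of $x$ fall into three groups:

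- $x^{(1)}$: those unrestricted in sign, or positive at $\bar x$;
- $x^{(21)}$: the remaining ones with $\partial L/\partial x_n=0$ at $\bar x$;
- $x^{II}$: those with $\partial L/\partial x_n<0$ at $\bar x$.

Put $x^I=(x^{(1)},x^{(21)})$, $u=x^I-\bar x^I$ and $v=x^{II}$, and regard functions of $x$ as functions of $(u,v)$. Then $\bar x$ is the origin, and

$$L_u(0,0)=0,\qquad L_v(0,0)<0\ \text{ in every component}.\tag{2}$$

If $x\ge0$, then $u^{(21)}\ge0$ and every component of $v$ is non-negative.

**(N.4)** A vector $\eta$ is *acceptable* if its components are non-negative and $\eta_m$ is an even integer whenever $1-g_m(\bar x)<-1$. The powers in (1) are understood to be real at $\bar x$, and a term with $y_m=0$ is read as zero. We put $\bar y_m=\lambda_m/(1+\eta_m)$.

**(N.5)** For $\alpha\ge0$ and $z<1$,
$$P_\alpha(z)=\frac{1-(1-z)^{1+\alpha}}{1+\alpha}=\int_0^z(1-\tau)^\alpha\,d\tau .$$
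Near $\bar x$, therefore,

$$\phi_\eta(x,\bar y)=f(x)+\sum_{m\in\mathcal M^*}\lambda_mP_{\eta_m}\bigl(g_m(x)\bigr).\tag{3}$$

### II.3.1. Theorem 1

*If $\lambda$ is a multiplier and $\eta$ is acceptable, then $\phi_\eta(\cdot,\bar y)$ has at $\bar x$ the value $0$ and the same gradient as $L$.*

**Proof.** Use (3), with $g^*(\bar x)=0$, $P_\alpha(0)=0$ and $P_\alpha'(0)=1$. ∎

### II.3.2. Theorem 2

*Under the same assumptions, $\phi_\eta(\bar x,y)\ge\phi_\eta(\bar x,\bar y)$ for all $y\ge0$.*

**Proof.** At $\bar x$, the bracket in (1) vanishes for an equality constraint. For an inequality constraint, the base $1-g_m(\bar x)$ either lies in $[-1,1]$, or is negative and carries an odd exponent. The bracket is then non-negative. Hence $\phi_\eta(\bar x,y)\ge0=\phi_\eta(\bar x,\bar y)$. ∎

### II.3.3. Definition of a Regular Maximum

The maximum $\bar x$ is *regular* if it has a multiplier $\lambda$ for which $f$ and $g$ have continuous second derivatives in $x^I$ near $\bar x$, and the following three conditions hold.

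**(R1)** The Jacobian of $g^*$ with respect to $x^{(1)}$ has full row rank at $\bar x$.

**(R2)** $\lambda_m>0$ for all $m\in\mathcal M^*$.

By (R1), we may select components of $x^{(1)}$ with respect to which the Jacobian of $g^*$ is square and non-singular. Let $w$ consist of the components of $u$ not selected; these include $u^{(21)}$. Put
$$s=g^*(u,0).$$
By the inverse function theorem, $u\mapsto(s,w)$ is a $C^2$ change of coordinates near the origin. Define $q$ by $q(s,w)=f(u,0)$.

**(R3)** $w'q_{ww}(0,0)\,w<0$ whenever $w\ne0$ and $w^{(21)}\ge0$.

*Note.* These are the conditions of [1, II.3.4], which are likewise stated in terms of a multiplier. The coordinates $t^*,t^{**}$ used there are $1-s$ and a translate of $w$. It is also required in [1] that binding constraints outside $\mathcal M^*$ be redundant. We shall not need this.

### II.3.4. The Smoothness Condition

**(S)** If $F$ is $f$ or a component of $g^*$, then
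$$F(u,v)-F(u,0)=F_v(0,0)\,v+o(|v|)\qquad\text{as }(u,v)\to(0,0).$$

Condition (S) holds in each of the following cases.

- The derivatives $F_v$ are continuous at $\bar x$. This follows from the mean value theorem, and covers continuously differentiable $f$ and $g$.
- Either $x^I$ or $x^{II}$ is empty. Then (S) follows from differentiability or is trivial.
- The mixed derivatives $(F_u)_v$ exist and are bounded near $\bar x$. Then the left side of (S) differs from $F(0,v)-F(0,0)$ by $O(|u||v|)$.

### II.3.5. Theorem 3

*Let $\bar x$ be a regular maximum. There are constants $k,c>0$ such that, for every acceptable $\eta$ with $\eta_m\ge k$ for $m\in\mathcal M^*$, the Hessian $H_\eta$ of $\phi_\eta(\cdot,\bar y)$ with respect to $x^I$ at $\bar x$ satisfies*

$$u'H_\eta u\le-2c|u|^2\qquad\text{whenever }u^{(21)}\ge0.\tag{4}$$

*If (S) also holds, there are a constant $c_1>0$ and a neighborhood of $\bar x$, both independent of these $\eta$, in which*

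$$\phi_\eta(x,\bar y)\le\phi_\eta(\bar x,\bar y)-c|u|^2-c_1|v|\qquad\text{whenever }x\ge0.\tag{5}$$

*Note.* Inequalities (4) and (5) imply, respectively, the strict inequalities (III.1′) and (III.2′) of [1]. By (5) and Theorem 2, $(\bar x,\bar y)$ is a local non-negative saddle-point of $\phi_\eta$.

### II.3.6. Proof of Theorem 3

**0. One exponent suffices.** The integral in (N.5) shows that $P_\alpha(z)$ is non-increasing in $\alpha$, both for $0\le z<1$ and for $z<0$. So if $\eta_m\ge k$ for $m\in\mathcal M^*$, then on a fixed neighborhood of $\bar x$,

$$\phi_\eta(x,\bar y)\le\Phi(x),\qquad\text{where }\ \Phi=f+\sum_{m\in\mathcal M^*}\lambda_mP_k(g_m).\tag{6}$$

We shall choose $k$ and bound $\Phi$ from above.

**A. The case $v=0$.** We show that, for some $k,c>0$,

$$\Phi(u,0)\le-c|u|^2\qquad\text{for small }u\text{ with }u^{(21)}\ge0.\tag{7}$$

In the coordinates $(s,w)$, the function $L(u,0)$ becomes

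$$\ell(s,w)=q(s,w)+\lambda^{*\prime}s.\tag{8}$$

It is of class $C^2$. It vanishes at the origin, and by (2) so does its gradient.

(a) We have $\ell(0,w)=q(0,w)$, and the form in (R3) has a negative maximum over the unit vectors with $w^{(21)}\ge0$. Taylor's theorem gives $a>0$ such that, for small $w$ with $w^{(21)}\ge0$,

$$\ell(0,w)\le-2a|w|^2.\tag{9}$$

(b) Near the origin, $|\ell_s(s,w)|\le K(|s|+|w|)$ for some $K$. Put $b=K+K^2/(4a)$. The mean value theorem, on the segment from $(0,w)$ to $(s,w)$, gives

$$\ell(s,w)-\ell(0,w)\le K|s|^2+K|s||w|\le b|s|^2+a|w|^2.\tag{10}$$

(c) By (R2), we can fix $k>0$ with $k\lambda_m>2(a+b)$ for all $m\in\mathcal M^*$. Since $P_k(z)=z-\tfrac12kz^2+O(|z|^3)$, we have for small $s$

$$\Phi(u,0)-\ell(s,w)=\sum_{m\in\mathcal M^*}\lambda_m\bigl[P_k(s_m)-s_m\bigr]\le-(a+b)|s|^2.\tag{11}$$

The sum of (9), (10) and (11) is
$$\Phi(u,0)\le-a\bigl(|s|^2+|w|^2\bigr).$$
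Since $u$ is a Lipschitz function of $(s,w)$ vanishing at the origin, (7) follows.

**B. Proof of (4).** Let $u^{(21)}\ge0$. By (6) and (7), the value of $\phi_\eta(\cdot,\bar y)$ at $(\tau u,0)$ is at most $-c\tau^2|u|^2$ for small $\tau>0$. By Theorem 1 and (2), this value is $\tfrac12\tau^2u'H_\eta u+o(\tau^2)$. Divide by $\tau^2$ and let $\tau\to0$.

**C. Proof of (5).** By the mean value theorem for $P_k$, the increment of $P_k(g_m)$ from $(u,0)$ to $(u,v)$ is that of $g_m$ times a factor tending to $P_k'(0)=1$. Hence (S) gives
$$\Phi(u,v)-\Phi(u,0)=L_v(0,0)\,v+o(|v|)\qquad\text{as }(u,v)\to(0,0).$$
If $x\ge0$ is near $\bar x$, then by (2) the right side is at most $-c_1|v|$ for a fixed $c_1>0$. Add (7) and use (6). ∎

## III. Interpretation and Scope of the Proof

**III.1. Game and economic interpretation.** Regard $\phi_\eta$ as the payoff to a player who chooses $x$, against one who chooses $y$. For a regular maximum satisfying (S), and all large acceptable $\eta$, the point $\bar x$ is the unique best reply to $\bar y$ within one fixed neighborhood.

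If $1-g_m$ is the amount used of a resource, its marginal price in (3) is $\lambda_m(1-g_m)^{\eta_m}$. Inequalities (9) and (10) say that, at the constant prices $\lambda$ and with $v=0$, a departure $s$ from the binding constraints gains at most $b|s|^2$. Inequality (11) says that the movement of prices takes away more than this.

**III.2. What the proof uses.** In deriving (5), second derivatives served only to obtain (9) and the bound on $\ell_s$. That bound already holds if $f(\cdot,0)$ and $g^*(\cdot,0)$ have Lipschitz gradients near the origin. Inequality (5) therefore remains true for such functions, under (R1), (R2) and (S), if (R3) is replaced by the growth condition (9). In that setting there need be no Hessian to which Method A could be applied.

## Appendix. Condition (S) Cannot Be Omitted

Let $x=(u,v)$, with $u$ an unrestricted real variable and $v\ge0$. Maximize
$$f(u,v)=u-v+\omega(u,v)\qquad\text{subject to}\qquad g(u,v)=-u\ge0,$$
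where $\omega(u,0)=0$ and
$$\omega(u,v)=u\,|v|^{1/3}\exp\bigl(-u^2/|v|^{1/3}\bigr)\qquad(v\ne0).$$

*The function $\omega$ is differentiable everywhere.* It is smooth for $v\ne0$. Near a point $(u_0,0)$ with $u_0\ne0$, it is $o(|v|)$ uniformly in $u$. At the origin, $|\omega|\le|u||v|^{1/3}=o(|x|)$. In the last two cases its differential is zero.

*Its first and second derivatives in $u$ are jointly continuous.* Put $r=|v|^{1/6}$ and $\psi(z)=ze^{-z^2}$. For $v\ne0$ we have $\omega=r^3\psi(u/r)$, so that
$$\omega_u=r^2\psi'(u/r),\qquad\omega_{uu}=r\,\psi''(u/r).$$
Since $\psi'$ and $\psi''$ are bounded, both expressions tend to zero as $v\to0$, uniformly in $u$. Both derivatives vanish on $v=0$.

*The origin is a regular maximum.* On the constraint set $\omega\le0$, so $f\le u-v\le0=f(0,0)$. The only multiplier is $\lambda=1$, and $L=-v+\omega$. Thus $x^I=u$ and $x^{II}=v$. Conditions (R1) and (R2) hold, and (R3) is vacuous because $w$ is empty. There is no other constraint, so the maximum is regular in the sense of [1] as well.

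Nevertheless, for every $\eta\ge0$,
$$\phi_\eta(x,\bar y)=u-v+\omega+P_\eta(-u)=-v+\omega+O(u^2).$$
At $u=\tau^3$, $v=\tau^6$, with $\tau>0$, this equals $\tau^5+O(\tau^6)$, which is positive for small $\tau$. So $\phi_\eta(\cdot,\bar y)$ has no local maximum at the origin subject to $v\ge0$, whatever the exponent.

The step of [1] affected is case (a) of II.3.6.A. The tolerance used there in the definition of the differential depends on the direction of the increment, and is not bounded away from zero. Part C above replaces that step.

## References

[1] K. J. ARROW and L. HURWICZ, "Reduction of Constrained Maxima to Saddle-Point Problems," P-704, The RAND Corporation, 7 July 1955. Also in *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, Vol. V, 1956. Our citations and comments refer to the RAND text.

[2] H. W. KUHN and A. W. TUCKER, "Nonlinear Programming," *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, 1951, pp. 481–492.

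[3] P. FINSLER, "Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen," *Commentarii Mathematici Helvetici*, Vol. 9 (1936/37), pp. 188–192.

[4] G. DEBREU, "Definite and Semidefinite Quadratic Forms," *Econometrica*, Vol. 20 (1952), pp. 295–300.

[5] D. P. BERTSEKAS, *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press, 1982.

[6] K. J. ARROW and R. M. SOLOW, "Gradient Methods for Constrained Maxima, with Weakened Assumptions," in K. J. Arrow, L. Hurwicz and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[7] K. J. ARROW, F. J. GOULD and S. M. HOWE, "A General Saddle Point Result for Constrained Optimization," *Mathematical Programming*, Vol. 5 (1973), pp. 225–234.

[8] D. LI, "Zero Duality Gap for a Class of Nonconvex Optimization Problems," *Journal of Optimization Theory and Applications*, Vol. 85 (1995), pp. 309–324.

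[9] Z. K. XU, "Local Saddle Points and Convexification for Nonconvex Optimization Problems," *Journal of Optimization Theory and Applications*, Vol. 94 (1997), pp. 739–746.

[10] M. R. HESTENES, *Optimization Theory: The Finite Dimensional Case*, Wiley, 1975.

[11] M. V. DOLGOPOLIK, "Existence of Augmented Lagrange Multipliers: Reduction to Exact Penalty Functions and Localization Principle," arXiv:1802.03046.

[12] J. V. BURKE, "An Exact Penalization Viewpoint of Constrained Optimization," *SIAM Journal on Control and Optimization*, Vol. 29 (1991), pp. 968–998.

[13] Y. BAI, J. DUCHI and S. MEI, "Proximal Algorithms for Constrained Composite Optimization, with Applications to Solving Low-Rank SDPs," arXiv:1903.00184.

[14] H. MAURER and J. ZOWE, "First and Second-Order Necessary and Sufficient Optimality Conditions for Infinite-Dimensional Programming Problems," *Mathematical Programming*, Vol. 16 (1979), pp. 98–110.

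[15] R. T. ROCKAFELLAR, "Augmented Lagrange Multiplier Functions and Duality in Nonconvex Programming," *SIAM Journal on Control*, Vol. 12 (1974), pp. 268–285.

[16] R. T. ROCKAFELLAR, "Lagrange Multipliers and Optimality," *SIAM Review*, Vol. 35 (1993), pp. 183–238.
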